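\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\mathrm{Prox}_{\eta,h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Stability Threshold of Decoupled Asynchronous Proximal Stochastic Gradient Descent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a decoupled asynchronous method, workers evaluate the proximal operator at stale parameters and the server adds up their increments. Huo, Gu and Huang stated a linear rate for the variance reduced method of this kind (DAP-SVRG), but their proof uses an extra assumption on the trajectory. Without it, the method can diverge once the delay bound $\tau$ reaches $2$. We scale the increments by a factor $\theta$ and determine exactly how large $\theta$ may be. Suppose that the server answers each update with the new iterate. If $\theta<2\sin\frac{\pi}{4\tau+2}$, a small constant learning rate gives linear convergence on strongly convex problems, for every convex regularizer and every order of arrivals. Above this value the method can diverge. Earlier analyses of stale operator steps reach $2/(2\tau+1)$, and we show that firm nonexpansiveness alone cannot give more. For arbitrary bounded delays we place the threshold between $\frac{8/3}{2\tau+1}$ and $\frac{3}{2\tau+1}$. The proof also gives the exact step size limit, in terms of $\tau$, of asynchronous gradient descent on smooth nonconvex functions.
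\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Each loss $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The convex regularizer $h$ need not be smooth, separable or finite. Ridge regression, the elastic net, nuclear norm regularization and convex constraints all fit this form.

When $n$ is large, variance reduced stochastic methods are the standard tool. SVRG \cite{jz} and Prox-SVRG \cite{xz} reach accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients, and momentum replaces $\kappa$ by $\sqrt{n\kappa}$ \cite{katyusha}. Asynchronous versions are known for smooth problems \cite{reddi,zsc}, for block separable regularizers on sparse data \cite{pll}, and for general regularizers when the server applies the proximal operator to its current iterate \cite{meng,fhl}.

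A basic question about an asynchronous iteration is how long a step it tolerates. For gradient descent without delay the answer is $2/L$. With delays up to $\tau$, the usual descent argument allows steps below $2/((2\tau+1)L)$, see \cite{shy}. Stale evaluations of a whole operator are treated by ARock \cite{arock} and SMART \cite{smart}, with sharper rates in \cite{fj}. For one block and a firmly nonexpansive operator, such as a proximal operator, ARock allows a relaxation factor below $2/(2\tau+1)$. This is the largest general range in terms of $\tau$ that we know. Other work bounds the step through the number of workers, up to constant factors \cite{mbew,ksj,pure}, or adds momentum under a fixed delay \cite{dream}.

The decoupled design is due to Li et al.\ \cite{li}. They move an expensive proximal step from the server to the workers. Huo, Gu and Huang \cite{hgh} add variance reduction and state a linear rate for the resulting method, DAP-SVRG. Their bound requires epochs of length $\Omega(\tau^2\kappa)$. Its proof also assumes that a proximal step never removes more than a small fraction of the optimality gap, which does not follow from the stated hypotheses.

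In this paper we multiply the increments of DAP-SVRG by a factor $\theta$ and prove linear convergence with no assumption on the trajectory. Under the usual parameter server protocol, the threshold for $\theta$ is exactly
\begin{equation}\label{eq:Gamma}
\Gamma_\tau=2\sin\frac{\pi}{4\tau+2}.
\end{equation}
For $\tau\ge1$ this exceeds $2/(2\tau+1)$ by a factor between $3/2$ and $\pi/2$. At any fixed fraction of the threshold, epochs of length $O(\tau\kappa)$ suffice. For arbitrary bounded delays we enlarge the earlier range by a factor $4/3$, and no factor above $3/2$ is possible. These results concern the decoupled iteration itself. We do not claim a better dependence on $\kappa$ than that of accelerated methods.

The number $\Gamma_\tau$ is classical. Levin and May \cite{lm} showed that it is the stability limit of the scalar linear recursion $x_{t+1}=x_t-ax_{t-\tau}$, and this recursion has been used to study asynchronous training near a minimum \cite{giladi}. In continuous time, the corresponding constant $\pi/2$ has been obtained for a nonlinear scalar model with constant delay by frequency domain methods \cite{pl}. The constant $3/2$ for scalar equations with variable delay goes back to Myshkis and Yorke \cite{yorke}. Our divergence examples adapt these classical ones. The new part is that $\Gamma_\tau$ is also sufficient for nonlinear problems, in every dimension and for every order of arrivals. The proof applies a discrete inequality of Wirtinger type \cite{ftt} to the lifetime of each job. Inequalities of this type have been used before to bound periods of orbits \cite{bfm} and to analyze sampled-data systems \cite{lf}.

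\section{Decoupled Asynchronous Proximal Stochastic Gradient Descent with Variance Reduction (DAP-SVRG)}
We first recall the method of \cite{hgh}. All norms are Euclidean, and
\[
\Prox(x)=\arg\min_y\Big\{\frac1{2\eta}\|y-x\|^2+h(y)\Big\}.
\]
Epoch $s$ starts at a snapshot $x_0=\tilde x_s$ whose full gradient is known, and consists of $m$ updates. Update $t$ is prepared by a worker that holds the stale iterate $x_{d(t)}$. It draws an index $i_t$ and computes
\begin{align}
v_t&=\nabla f_{i_t}(x_{d(t)})-\nabla f_{i_t}(\tilde x_s)+\nabla f(\tilde x_s),\label{eq:v}\\
x_t'&=\Prox(x_{d(t)}-\eta v_t).\label{eq:prox}
\end{align}
The server sets $x_{t+1}=x_t+(x_t'-x_{d(t)})$, and the next snapshot is $x_m$.

A small learning rate does not make this increment small relative to the error. For $h=\|\cdot\|_1$, a coordinate that is thresholded to zero obeys $x_{t+1}=x_t-x_{d(t)}$, whatever $\eta$ is. Several workers then correct the same error, and the sum of their corrections overshoots.

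\section{Relaxed Decoupled Asynchronous Proximal Stochastic Gradient Descent with Variance Reduction (RDAP-SVRG)}
We make two changes. The increment is scaled by a factor $\theta>0$, as in \cite{arock,smart}, and the snapshot is the average of the proximal outputs, as in \cite{xz}:
\begin{equation}\label{eq:update}
x_{t+1}=x_t+\theta(x_t'-x_{d(t)}),\qquad \tilde x_{s+1}=\frac1m\sum_{t=0}^{m-1}x_t'.
\end{equation}
We start from $\tilde x_0\in\mathrm{dom}\,h$. Every snapshot then lies in $\mathrm{dom}\,h$, although the iterates $x_t$ may not. Algorithms \ref{alg:worker} and \ref{alg:server} give the pseudocode. The server still performs only element-wise operations.

\begin{algorithm}[ht]
\caption{RDAP-SVRG (Worker $k$, epoch $s$)}\label{alg:worker}
\begin{algorithmic}
\STATE Receive $\tilde x_s$, compute a share of the full gradient, and receive $\nabla f(\tilde x_s)$.
\STATE Set $x\leftarrow\tilde x_s$.
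\WHILE{the epoch lasts}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$.
\STATE $x'\leftarrow\Prox\big(x-\eta(\nabla f_i(x)-\nabla f_i(\tilde x_s)+\nabla f(\tilde x_s))\big)$.
\STATE Send $\Delta=\theta(x'-x)$ and $x'$, and replace $x$ by the reply of the server.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{RDAP-SVRG (Server)}\label{alg:server}
\begin{algorithmic}
\FOR{$s=0,1,\dots$}
\STATE Broadcast $x_0=\tilde x_s$, then assemble and broadcast $\nabla f(\tilde x_s)$.
\FOR{$t=0$ to $m-1$}
\STATE Take the next message $(\Delta_t,x_t')$ and set $x_{t+1}\leftarrow x_t+\Delta_t$.
\STATE Return $x_{t+1}$ to the sender, and add $x_t'$ to a running sum.
\ENDFOR
\STATE Drop unfinished jobs and set $\tilde x_{s+1}\leftarrow\frac1m\sum_{t<m}x_t'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Let $x^*$ be the minimizer of $P$. Throughout, $m>\tau\ge1$ are integers.

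\begin{assumption}\label{as:sc}
The function $f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex with $L$-Lipschitz gradient. The gradient of $f$ is $L_f$-Lipschitz, where $L_f\le L$.
\end{assumption}

\begin{assumption}\label{as:h}
The function $h$ is proper, closed and convex.
\end{assumption}

Let $\beta\in[0,1]$ be a Lipschitz constant of $x\mapsto x-\Prox(x)$. The value $\beta=1$ is always valid, because proximal operators are firmly nonexpansive. If $\nabla h$ is $L_h$-Lipschitz, then $x-\Prox(x)=\eta\nabla h(\Prox(x))$, so we may take $\beta=\min\{1,\eta L_h\}$.

\begin{assumption}\label{as:delay}
In each epoch, $\max\{0,t-\tau\}\le d(t)\le t$. The delays are fixed in advance, and the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$.
\end{assumption}

The sampling condition makes $v_t$ unbiased, which the analysis in \cite{hgh} uses as well. Assumption \ref{as:delay} allows any pattern of reads. The next assumption is optional. It describes the reply rule of Algorithm \ref{alg:server}, which is the standard model of asynchronous SGD \cite{mbew,ksj}.

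\begin{assumption}[Immediate reply]\label{as:reply}
There are $K$ workers, and all start the epoch with $x_0$. The iterate $x_{t+1}$ is given to the worker that supplied update $t$, and to no other. At each time $t\le m$, every worker holds an iterate with index at least $t-\tau$.
\end{assumption}

Apart from this bound, the workers may report in any order. We treat both delay models together by setting
\begin{equation}\label{eq:Theta}
\Theta=\begin{cases}\Gamma_\tau&\text{under Assumptions \ref{as:delay} and \ref{as:reply}},\\[2pt]
\dfrac{8}{3(2\tau+1)}&\text{under Assumption \ref{as:delay} alone}.\end{cases}
\end{equation}

The usual analysis bounds the difference between a stale and a fresh gradient separately for each update. We instead bound their inner product by an expression that can be summed exactly over all jobs.

\begin{lemma}\label{lem:wirt}
For $0\le k\le\tau$ and any vectors $g_0,\dots,g_k$,
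\begin{equation}\label{eq:wirt}
2\ip{g_0}{g_k}\ \ge\ \Gamma_\tau\sum_{j=0}^{k}\|g_j\|^2-\frac1{\Gamma_\tau}\sum_{j=0}^{k-1}\|g_{j+1}-g_j\|^2 .
\end{equation}
\end{lemma}

Under Assumption \ref{as:reply}, the jobs of each worker partition the epoch. Summing \eqref{eq:wirt} over these jobs controls the total squared movement of a delayed gradient iteration, even in the presence of errors.

\begin{lemma}\label{lem:gain}
Let $\phi:\R^d\to[0,\infty)$ have an $\ell$-Lipschitz gradient, with $\ell>0$. For arbitrary vectors $w_t$, let
\[
y_{t+1}=y_t-\theta u_t,\qquad u_t=\nabla\phi(y_{d(t)})+w_t,\qquad 0\le t<m .
\]
If $\theta\ell\le(1-\delta)\Theta$ for some $\delta\in(0,1)$, then
\begin{equation}\label{eq:gain}
\sum_{t<m}\|u_t\|^2\le\frac{72\,\phi(y_0)}{\delta\theta}+\frac{912}{\delta^2}\sum_{t<m}\|w_t\|^2 .
\end{equation}
\end{lemma}

The increment of RDAP-SVRG is, up to an error that variance reduction controls, the gradient of a smooth function built from the Moreau envelope of $h$. Applying Lemma \ref{lem:gain} to this function gives our main result.

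\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{as:sc}--\ref{as:delay} hold, let $\Theta$ be as in \eqref{eq:Theta}, and let $\theta\in(0,1]$, $\eta>0$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\theta(\beta+\eta L_f)\le(1-\delta)\Theta,\qquad \nu:=\frac{C\eta L}{\delta^2}<\frac12 .
\end{equation}
Then $\E[P(\tilde x_{s+1})-P(x^*)]\le\rho\,\E[P(\tilde x_s)-P(x^*)]$ for every $s$, where
\begin{equation}\label{eq:rho}
\rho=\frac1{1-2\nu}\left(\frac1{\theta\eta\mu m}+\frac{288\,\tau}{\delta m}+\nu\right).
\end{equation}
\end{theorem}

The proof gives $C=4\cdot10^5$, which we have not tried to optimize. The term $1/(\theta\eta\mu m)$ is the same as for serial Prox-SVRG with learning rate $\theta\eta$ \cite{xz}. We record two cases.

\paragraph{General regularizers.} Take $\beta=1$ and any $\theta<\Theta$. Put $\delta=\frac12(1-\theta/\Theta)$ and $\eta=\delta^2/(8CL)$. Then \eqref{eq:cond} holds with $\nu=1/8$, and $\rho\le1/2$ for all $m\ge m_0$, where $m_0=O(\kappa/(\theta\delta^2))$. If $\theta/\Theta$ is a fixed number in $(0,1)$, reducing the expected gap by a factor $\epsilon$ takes
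\[
O\big((n+\tau\kappa)\log(1/\epsilon)\big)
\]
component gradients. This has the serial order when $\tau=O(1+n/\kappa)$.

\paragraph{Smooth regularizers.} If $\nabla h$ is $L_h$-Lipschitz, no relaxation is needed. Take $\theta=1$, $\delta=1/2$ and $\eta=\min\{\Theta/(2L_f+2L_h),\,1/(32CL)\}$. Then $\rho\le1/2$ with epochs of length $O(\kappa+\tau(L_f+L_h)/\mu)$.

\section{Examples}
Two examples show that the range in Theorem \ref{thm:main} is sharp under Assumption \ref{as:reply}, and that it cannot be derived from firm nonexpansiveness alone.

\subsection{Divergence above the Threshold}
Consider one-dimensional ridge regression, with $f_i(x)=L_fx^2/2$ for all $i$ and $h(x)=\lambda x^2/2$, $\lambda\ge0$. Let $\theta>0$, $0<\eta<1/L_f$ and $\tilde x_0\ne0$, and put
\begin{equation}\label{eq:a}
a=\theta\,\frac{\eta(L_f+\lambda)}{1+\eta\lambda}.
\end{equation}

\begin{theorem}\label{thm:div}
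In each of the following cases there are arbitrarily large epoch lengths $m$ for which $|\tilde x_s|\to\infty$.
\begin{enumerate}
\item[(i)] $a>\Gamma_\tau$, and $\tau+1$ workers report in cyclic order with immediate reply.
\item[(ii)] $a>3/(2\tau+1)$, for a suitable delay sequence satisfying Assumption \ref{as:delay}.
\end{enumerate}
The same holds if the snapshot is the last iterate $x_m$.
\end{theorem}

As $\lambda\to\infty$ we have $a\to\theta$. Since $\Gamma_\tau<1$ for $\tau\ge2$, no learning rate $\eta<1/L$ chosen independently of $h$ makes the original DAP-SVRG converge for all long epochs.

Fix $\mu\le L$ and $\tau$. Call $\theta$ \emph{admissible} if there are $\eta\in(0,1/L)$ and $m_0$ such that, for every $m\ge m_0$, RDAP-SVRG converges linearly in expectation on every problem satisfying Assumptions \ref{as:sc}--\ref{as:h} and for every allowed delay sequence. Theorems \ref{thm:main} and \ref{thm:div} give the following.

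\begin{corollary}
Under Assumptions \ref{as:delay} and \ref{as:reply}, every $\theta\in(0,\Gamma_\tau)$ is admissible and no $\theta>\Gamma_\tau$ is. Under Assumption \ref{as:delay} alone, every $\theta\in(0,\frac{8/3}{2\tau+1})$ is admissible and no $\theta>\frac3{2\tau+1}$ is.
\end{corollary}

Under Assumption \ref{as:reply} there are two further sharp consequences. First, let $\theta=1$, let $\nabla h$ be $L_h$-Lipschitz, and take
\[
\eta=\frac{c\,\pi}{2\tau(L_f+L_h)}
\]
with $c,L,L_f,L_h$ fixed and $\tau$ large. For $c<1$, Theorem \ref{thm:main} with $\delta=(1-c)/2$ gives linear convergence for all long epochs. For $c>1$, Theorem \ref{thm:div} with $\lambda=L_h$ gives divergence. This covers ordinary asynchronous SVRG, where $h=0$.

Second, Lemma \ref{lem:gain} does not use convexity. Take $w_t=0$ and any $\ell$-smooth function that is bounded below. Asynchronous gradient descent with step $\theta<\Gamma_\tau/\ell$ then reaches squared gradient norm $O(1/m)$ within $m$ updates. For $\theta>\Gamma_\tau/\ell$, the proof of Theorem \ref{thm:div}(i) shows that its iterates can be unbounded on $\ell x^2/2$. Thus $\Gamma_\tau/\ell$ is the exact asynchronous counterpart of the limit $2/\ell=\Gamma_0/\ell$.

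\subsection{General Firmly Nonexpansive Operators}
Our proof uses the fact that $x-\Prox(x)$ is a gradient. For general firmly nonexpansive maps, the earlier range cannot be enlarged.

\begin{proposition}\label{prop:op}
For every $\theta>2/(2\tau+1)$ there is a firmly nonexpansive linear map $J$ on $\R^2$ such that, with $\tau+1$ workers in cyclic order, the iteration $x_{t+1}=x_t+\theta(Jx_{d(t)}-x_{d(t)})$ is unbounded for every $x_0\ne0$.
\end{proposition}

\section{Conclusion}
We proved that relaxed DAP-SVRG converges linearly for every convex regularizer, with no assumption on its trajectory. With immediate replies, the worst-case threshold for the relaxation factor is exactly $2\sin\frac\pi{4\tau+2}$. So for a given delay bound, no nonlinear problem and no order of arrivals has a lower threshold than a scalar quadratic with cyclic workers. We have not decided the boundary case $\theta=\Gamma_\tau$. For arbitrary bounded delays our two bounds differ by a factor $9/8$, and the exact value remains open.

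\clearpage
\appendix

\section{Proof of Lemma \ref{lem:wirt}}
\begin{proof}
The right side of \eqref{eq:wirt} is nondecreasing in $\Gamma_\tau$, and $\Gamma_\tau\le\Gamma_k$. It therefore suffices to prove the inequality with $\Gamma=\Gamma_k$. For $k=0$ we have $\Gamma=2$ and equality holds.

Let $k\ge1$. For $0<\alpha<\pi$ define
\[
Q_\alpha(y,z)=\frac{(\|y\|^2+\|z\|^2)\cos\alpha-2\ip yz}{\sin\alpha}.
\]
If $\alpha,\alpha'>0$ and $\alpha+\alpha'<\pi$, comparing coefficients gives
\[
Q_\alpha(y,v)+Q_{\alpha'}(v,z)-Q_{\alpha+\alpha'}(y,z)
=\frac{\|v\sin(\alpha+\alpha')-y\sin\alpha'-z\sin\alpha\|^2}{\sin\alpha\,\sin\alpha'\,\sin(\alpha+\alpha')}\ge0 .
\]
With $\omega=\pi/(2k+1)$, induction yields
\begin{equation}\label{eq:chain}
Q_{k\omega}(g_0,g_k)\le\sum_{j<k}Q_\omega(g_j,g_{j+1}).
\end{equation}
Since $k\omega=\pi/2-\omega/2$ and $\Gamma=2\sin(\omega/2)$, we have
\[
\cos k\omega=\frac\Gamma2,\qquad \sin\omega=\Gamma\sin k\omega,\qquad \cos\omega=1-\frac{\Gamma^2}2 .
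\]
Multiplying \eqref{eq:chain} by $\sin k\omega$ gives
\[
\frac\Gamma2\big(\|g_0\|^2+\|g_k\|^2\big)-2\ip{g_0}{g_k}
\le\sum_{j<k}\Big[\frac{\|g_{j+1}-g_j\|^2}\Gamma-\frac\Gamma2\big(\|g_j\|^2+\|g_{j+1}\|^2\big)\Big],
\]
which rearranges to \eqref{eq:wirt}.
\end{proof}

\section{Proof of Lemma \ref{lem:gain}}
\begin{proof}
Put $g_t=\nabla\phi(y_t)$ and $\gamma=\theta\ell$. Both values of $\Theta$ are at most $\pi/(2\tau+1)$, so $\gamma\tau\le\pi/2$. Since $\phi$ is smooth and nonnegative,
\begin{equation}\label{eq:basic}
\|g_{t+1}-g_t\|\le\gamma\|u_t\|,\qquad \|g_t\|^2\le2\ell\phi(y_t).
\end{equation}
With sums over $0\le t<m$, define $U,G,W\ge0$ and $X$ by
\[
U^2=\sum\|u_t\|^2,\quad G^2=\sum\|g_{d(t)}\|^2,\quad W^2=\sum\|w_t\|^2,\quad X=2\sum\ip{g_t}{g_{d(t)}} .
\]
Then $G\le U+W$ and $G^2\ge U^2-2UW$. We bound $X$ from both sides.

\medskip\noindent\emph{Upper bound.}
Smoothness gives $\phi(y_{t+1})\le\phi(y_t)-\theta\ip{g_t}{u_t}+\frac{\theta\gamma}2\|u_t\|^2$. Summing, and applying \eqref{eq:basic} at $t=m$, we get
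\[
2\sum\ip{g_t}{u_t}+\frac{\|g_m\|^2}\gamma\le\frac{2\phi(y_0)}\theta+\gamma U^2 .
\]
By \eqref{eq:basic} and the delay bound, $\sum\|g_t-g_{d(t)}\|^2\le\gamma^2\tau^2U^2$. Hence $(\sum\|g_t\|^2)^{1/2}\le(1+\pi/2)U+W$. Substituting $g_{d(t)}=u_t-w_t$ in $X$ gives
\begin{equation}\label{eq:upper}
X+\frac{\|g_m\|^2}\gamma\le\frac{2\phi(y_0)}\theta+\gamma U^2+(2+\pi)UW+2W^2 .
\end{equation}

\medskip\noindent\emph{Lower bound.}
We show that there are $c_1\in(0,2.1]$ and $c_2\ge0$ such that
\begin{equation}\label{eq:lower}
X+\frac{\|g_m\|^2}\gamma+3\tau\|g_0\|^2\ge c_1G^2-c_2U^2,\qquad c_1-c_2-\gamma\ge\frac\delta3 .
\end{equation}

Suppose first that Assumption \ref{as:reply} holds, and write $\Gamma=\Gamma_\tau$. Let $j_k$ be the index of the iterate held by worker $k$ at time $m$. These indices lie in $[m-\tau,m]$. They are positive, hence distinct, so $K\le\tau+1$.

For worker $k$, consider the integer intervals $[d(t),t]$ of its updates together with $[j_k,m]$. They partition $\{0,\dots,m\}$, and the endpoints of each differ by at most $\tau$. Taken over all workers, these intervals have three properties.
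\begin{itemize}
\item Each $j\in\{0,\dots,m\}$ lies in exactly $K$ intervals.
\item Each pair $\{j,j+1\}$ lies in exactly $K-1$ intervals, since only the worker that supplied update $j$ separates it.
\item The left endpoints are $0$, taken $K$ times, and $1,\dots,m$, taken once each.
\end{itemize}

\emph{Case 1: Assumption \ref{as:reply} holds and $\Gamma K\ge1/3$.}
Apply Lemma \ref{lem:wirt} to every interval and add. The first two properties and \eqref{eq:basic} give
\[
X+2\sum_{k=1}^K\ip{g_{j_k}}{g_m}\ge\Gamma K\sum_{j=0}^m\|g_j\|^2-\frac{(K-1)\gamma^2}\Gamma U^2 .
\]
The third property gives
\[
\sum_{j=0}^m\|g_j\|^2=G^2+\sum_{k=1}^K\|g_{j_k}\|^2-(K-1)\|g_0\|^2 .
\]
Also $2\ip{g_{j_k}}{g_m}\le\Gamma K\|g_{j_k}\|^2+\|g_m\|^2/(\Gamma K)$. The terms $\|g_{j_k}\|^2$ cancel, leaving
\[
X+\frac{\|g_m\|^2}\Gamma+\Gamma K(K-1)\|g_0\|^2\ge\Gamma KG^2-\frac{(K-1)\gamma^2}\Gamma U^2 .
\]
Now $\gamma<\Gamma$, $K-1\le\tau$ and $\Gamma K\le\pi(\tau+1)/(2\tau+1)<2.1$. So \eqref{eq:lower} holds with $c_1=\Gamma K$ and $c_2=(K-1)\gamma$, because
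\[
c_1-c_2-\gamma=K(\Gamma-\gamma)\ge\delta\Gamma K\ge\delta/3 .
\]

\emph{Case 2: Assumption \ref{as:reply} holds and $\Gamma K<1/3$.}
Cauchy--Schwarz and the second property give $\sum\|g_t-g_{d(t)}\|^2\le\tau(K-1)\gamma^2U^2$. Since $2\ip{g_t}{g_{d(t)}}\ge\|g_{d(t)}\|^2-\|g_t-g_{d(t)}\|^2$, we may take $c_1=1$ and $c_2=\tau(K-1)\gamma^2$. Then $c_2+\gamma\le\frac\pi2K\gamma<\pi/6<2/3$, and \eqref{eq:lower} holds.

\smallskip
\emph{Case 3: only Assumption \ref{as:delay} holds.}
Set $g_j=g_0$ and $u_j=0$ for $j<0$. Fix $t$, and write $g=g_{d(t)}$, $A=\|g_t-g\|$ and $B=\|g_{t-\tau}-g\|$. Expanding around $g$ and using Young's inequality,
\begin{align*}
-2\ip{g_t}g+\tfrac34\big(\|g_t\|^2-\|g_{t-\tau}\|^2\big)
&\le-2\|g\|^2+\tfrac12\|g\|(A+3B)+\tfrac34(A^2-B^2)\\
&\le-\tfrac53\|g\|^2+\tfrac3{16}(A+3B)^2+\tfrac34(A^2-B^2)\\
&\le-\tfrac53\|g\|^2+\tfrac{15}{16}(A+B)^2 .
\end{align*}
Because $t-\tau\le d(t)\le t$, we have $A+B\le\gamma\sum_{j=t-\tau}^{t-1}\|u_j\|$. Moreover, $\sum_t(\|g_t\|^2-\|g_{t-\tau}\|^2)\ge-\tau\|g_0\|^2$. Summing over $t$ gives
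\[
X+\tfrac34\tau\|g_0\|^2\ge\tfrac53G^2-\tfrac{15}{16}\gamma^2\tau^2U^2 .
\]
Take $c_1=5/3$ and $c_2=\frac{15}{16}\gamma^2\tau^2$. For $\tau\ge1$,
\[
c_2+\gamma\le(1-\delta)\Big(\tfrac{15}{16}\Theta^2\tau^2+\Theta\Big)
=(1-\delta)\frac{20\tau^2+16\tau+8}{3(2\tau+1)^2}\le\tfrac53(1-\delta),
\]
so \eqref{eq:lower} holds here too.

\medskip\noindent\emph{Combining the bounds.}
By \eqref{eq:basic}, $3\tau\|g_0\|^2\le3\pi\phi(y_0)/\theta$. From \eqref{eq:upper}, \eqref{eq:lower} and $G^2\ge U^2-2UW$ we obtain
\[
\frac\delta3U^2\le\frac{12\phi(y_0)}\theta+10\,UW+2W^2
\le\frac{12\phi(y_0)}\theta+\frac\delta6U^2+\frac{152}\delta W^2 .
\]
This is \eqref{eq:gain}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $C=4\cdot10^5$, so that \eqref{eq:cond} implies $\eta L\le1/4$. Fix an epoch and condition on its snapshot $x_0=\tilde x_s$. Write
\[
F_0=P(x_0)-P(x^*),\qquad F=\sum_{t<m}\E[P(x_t')-P(x^*)].
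\]
For a sequence $b=(b_t)$ of random vectors, let $N(b)=(\sum_{t<m}\E\|b_t\|^2)^{1/2}$. Define
\[
r_t=x_{d(t)}-x_t',\qquad e_t=\eta\big(v_t-\nabla f(x^*)\big),\qquad \xi_t=\eta\big(v_t-\nabla f(x_{d(t)})\big),
\]
and $q_t=r_t-\xi_t$. Then $x_{t+1}=x_t-\theta r_t$. The iterates $x_0,\dots,x_t$ are determined by $i_0,\dots,i_{t-1}$, and $\xi_t$ equals $e_t$ minus its conditional mean given these indices. Thus the $\xi_t$ are martingale differences, and $N(\xi)\le N(e)$.

\medskip\noindent\emph{Step 1: the increment is a perturbed gradient.}
Let
\begin{align*}
D(x)&=f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*},\\
H(x)&=h(x)-h(x^*)+\ip{\nabla f(x^*)}{x-x^*}.
\end{align*}
Both are nonnegative, since $-\nabla f(x^*)\in\partial h(x^*)$, and $D+H=P-P(x^*)$. The Moreau envelope $\psi(x)=\min_y\{\eta H(y)+\frac12\|y-x\|^2\}$ satisfies $0\le\psi\le\eta H$. Its gradient is
\[
\nabla\psi(x)=x-\Prox(x-\eta\nabla f(x^*)),
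\]
which is $\beta$-Lipschitz. Put $\phi=\psi+\eta D$ and $\ell=\beta+\eta L_f$. Then $\phi\ge0$, $\nabla\phi$ is $\ell$-Lipschitz, and $\phi(x_0)\le\eta F_0$. As before, $\gamma=\theta\ell$ satisfies $\gamma\tau\le\pi/2$.

By \eqref{eq:prox}, $r_t=e_t+\nabla\psi(x_{d(t)}-e_t)$. Since $e_t-\xi_t=\eta\nabla D(x_{d(t)})$, it follows that
\begin{equation}\label{eq:bias}
\|q_t-\nabla\phi(x_{d(t)})\|=\|\nabla\psi(x_{d(t)}-e_t)-\nabla\psi(x_{d(t)})\|\le\beta\|e_t\| .
\end{equation}

\medskip\noindent\emph{Step 2: bounding the movement.}
We use a virtual sequence, in the spirit of \cite{mania}, that spreads each noise term over about $\tau$ steps. Set
\[
z_0=0,\qquad z_{t+1}=(1-1/\tau)z_t+\xi_t,\qquad y_t=x_t+\theta z_t .
\]
Then $y_0=x_0$ and $y_{t+1}=y_t-\theta u_t$, where $u_t=q_t+z_t/\tau$. By \eqref{eq:bias}, the error $w_t=u_t-\nabla\phi(y_{d(t)})$ satisfies
\[
\|w_t\|\le\beta\|e_t\|+\gamma\|z_{d(t)}\|+\|z_t\|/\tau .
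\]
Orthogonality of martingale differences gives
\[
\E\|z_t\|^2=\sum_{j<t}(1-1/\tau)^{2(t-j-1)}\E\|\xi_j\|^2,
\]
with $0^0=1$. Hence $N(z)^2\le\tau N(e)^2$. Next consider the coefficient of $\E\|\xi_j\|^2$ in $\sum_t\E\|z_{d(t)}\|^2$. The times $j<t\le j+\tau$ contribute at most $\tau$ to it. The later times contribute at most $\tau$ as well, because $d(t)\ge t-\tau$. So $\sum_t\E\|z_{d(t)}\|^2\le2\tau N(e)^2$.

Using $\theta\le1$ and $\theta\tau\beta^2\le\gamma\tau\le\pi/2$, we find
\[
\theta\tau N(w)^2\le\Big(\sqrt{\pi/2}+\pi/\sqrt2+1\Big)^2N(e)^2\le21\,N(e)^2 .
\]
Lemma \ref{lem:gain} applies to $(y_t)$ on every sample path. Together with $N(q)^2\le2N(u)^2+2N(e)^2/\tau$, it gives
\begin{equation}\label{eq:q}
2\theta\tau N(q)^2\le\frac{288\,\tau\eta F_0}\delta+\Big(\frac{4\cdot912\cdot21}{\delta^2}+4\Big)N(e)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: bounding the objective.}
This step and the next follow the pattern of \cite{xz}. We have $r_t/\eta-v_t\in\partial h(x_t')$. Convexity of $h$, and smoothness and convexity of $f$ at $x_{d(t)}$, give
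\begin{align*}
\eta\big(P(x_t')-P(x^*)\big)&\le\ip{q_t}{x_t'-x^*}+\tfrac{\eta L}2\|r_t\|^2\\
&=\ip{q_t}{x_{d(t)}-x^*}-\big(1-\tfrac{\eta L}2\big)\|r_t\|^2+\ip{\xi_t}{r_t}\\
&\le\ip{q_t}{x_{d(t)}-x^*}-\tfrac58\|r_t\|^2+\|\xi_t\|^2 .
\end{align*}
Split $x_{d(t)}-x^*=(x_t-x^*)+(x_{d(t)}-x_t)$. For the first part, $\E\ip{\xi_t}{x_t-x^*}=0$, so
\[
\E\ip{q_t}{x_t-x^*}=\frac{\E\|x_t-x^*\|^2-\E\|x_{t+1}-x^*\|^2}{2\theta}+\frac\theta2\E\|r_t\|^2 .
\]
For the second part, $x_{d(t)}-x_t=\theta\sum_{j=d(t)}^{t-1}(q_j+\xi_j)$. Cauchy--Schwarz and orthogonality of the $\xi_j$ give
\[
\sum_t\E\ip{q_t}{x_{d(t)}-x_t}\le\theta\big(\tau N(q)^2+\sqrt\tau N(q)N(\xi)\big)\le2\theta\tau N(q)^2+\tfrac14N(e)^2 .
\]
Sum over $t$, and use $\theta\le1$, $\|x_0-x^*\|^2\le2F_0/\mu$ and \eqref{eq:q}. This yields
\begin{equation}\label{eq:F}
\eta F\le\frac{F_0}{\theta\mu}+\frac{288\,\tau\eta F_0}\delta-\frac18N(r)^2+\frac{10^5}{\delta^2}N(e)^2 .
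\end{equation}

\medskip\noindent\emph{Step 4: bounding the variance.}
Since each $f_i$ is convex and $L$-smooth,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LD(x)\qquad\text{for all }x .
\]
The vector $e_t/\eta$ equals $\nabla f_{i_t}(x_{d(t)})-\nabla f_{i_t}(x^*)$ minus the centered version of $\nabla f_{i_t}(x_0)-\nabla f_{i_t}(x^*)$. Therefore
\[
\E\|e_t\|^2\le4\eta^2L\big(\E D(x_{d(t)})+D(x_0)\big).
\]
As $D$ is nonnegative and $L$-smooth,
\[
D(x_{d(t)})\le D(x_t')+\frac{\|\nabla D(x_t')\|^2}{2L}+L\|r_t\|^2\le2D(x_t')+L\|r_t\|^2 .
\]
With $D\le P-P(x^*)$, we get $N(e)^2\le4\eta^2L\big(2F+LN(r)^2+mF_0\big)$.

The last term of \eqref{eq:F} is thus at most $\nu\eta(2F+LN(r)^2+mF_0)$. Since $\nu\eta L\le1/8$, the terms in $N(r)^2$ can be dropped, and
\[
(1-2\nu)\frac Fm\le\Big(\frac1{\theta\eta\mu m}+\frac{288\,\tau}{\delta m}+\nu\Big)F_0 .
\]
Convexity of $P$ and \eqref{eq:update} give $\E[P(\tilde x_{s+1})-P(x^*)]\le F/m$. Taking the expectation over $\tilde x_s$ completes the proof.
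\end{proof}

\section{Proofs of Theorem \ref{thm:div} and Proposition \ref{prop:op}}
With $\tau+1$ workers in cyclic order we have $d(t)=\max\{0,t-\tau\}$, and Assumption \ref{as:reply} holds. Both examples lead to the recursion
\begin{equation}\label{eq:lin}
x_{t+1}=x_t-ax_{t-\tau},\qquad x_{-\tau}=\dots=x_0\ne0,
\end{equation}
where $a$ may be complex. Suppose that $\zeta^\tau(1-\zeta)=a$ and $|\zeta|>1$. Then
\[
I_t=x_t+(\zeta-1)\sum_{j=1}^\tau\zeta^{j-1}x_{t-j}
\]
satisfies $I_{t+1}=\zeta I_t$ and $I_0=\zeta^\tau x_0\ne0$. So $|x_t|$ grows exponentially along a subsequence whenever such a root exists.

\begin{proof}[Proof of Theorem \ref{thm:div}]
Here $x_t'=px_{d(t)}$ with $p=(1-\eta L_f)/(1+\eta\lambda)>0$, and $x_{t+1}=x_t-ax_{d(t)}$ with $a$ as in \eqref{eq:a}. Use the same delays in every epoch, and write $x_m=M_mx_0$. Since $\sum_{t<m}x_{d(t)}=(x_0-x_m)/a$,
\[
\tilde x_{s+1}=\frac{p\,(1-M_m)}{am}\,\tilde x_s .
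\]
With the last iterate as the snapshot, the factor is $M_m$. For both rules it suffices to show that $|M_m|$ grows exponentially along a subsequence.

(i) For $\omega\in[\frac\pi{2\tau+1},\frac\pi{\tau+1})$, let $R=\sin(\tau\omega)/\sin((\tau+1)\omega)$ and $\zeta=Re^{\mathrm i\omega}$. Then
\[
\zeta^\tau(1-\zeta)=\frac{R^\tau\sin\omega}{\sin((\tau+1)\omega)} .
\]
This continuous function of $\omega$ equals $\Gamma_\tau$ at the left endpoint and tends to infinity at the right endpoint. It therefore takes the value $a$ at an interior point. There $R>1$, because
\[
\sin(\tau\omega)-\sin((\tau+1)\omega)=-2\cos\frac{(2\tau+1)\omega}2\,\sin\frac\omega2>0 .
\]
The observation after \eqref{eq:lin} now applies.

(ii) Let $k=\lfloor1/a\rfloor$, which is at most $\tau$, and let $T=\tau+k+1$. Take $d(t)=\max\{0,t-\tau\}$ for $0\le t<T$, and extend by $d(t+T)=d(t)+T$. Then $x_j=(1-aj)x_0$ for $j\le\tau+1$, so
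\[
M_T=1-a\tau-a\sum_{j=0}^k(1-aj).
\]
By the choice of $k$,
\[
a\sum_{j=0}^k(1-aj)=\frac{1+a}2+\frac{(1-ak)(a(k+1)-1)}2\ge\frac{1+a}2 .
\]
Hence $M_T\le\frac12-\frac a2(2\tau+1)<-1$. No read crosses the start of a period, so $M_{jT}=M_T^{\,j}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:op}]
Identify $\R^2$ with $\mathbb C$, and let $J$ be multiplication by $1/(1+\mathrm i\sigma)$ for a small $\sigma>0$. Then $\ip{Jx}x=\|Jx\|^2$, so $J$ is firmly nonexpansive. The iteration is \eqref{eq:lin} with $a=\theta\mathrm i\sigma/(1+\mathrm i\sigma)$.

Writing $\zeta=e^{-b}$, the root equation becomes $b-(\tau+\frac12)b^2+O(b^3)=a$. By the inverse function theorem it has a solution $b=a+(\tau+\frac12)a^2+O(a^3)$. Thus
\[
\log|\zeta|=\theta\sigma^2\Big(\theta\big(\tau+\tfrac12\big)-1\Big)+O(\sigma^3),
\]
which is positive for small $\sigma$.
\end{proof}

\end{document}
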